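# The Exact Step Size Growth Threshold for Primal-Dual Algorithms with Two Convex Combinations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual algorithms with convex combinations let the step size grow by a factor of at most $\varphi>1$ per iteration. We determine how large $\varphi$ can be for the iteration of Liu, Liu and Li, which has primal parameters $(\psi,a)$ and a dual parameter $b$. The threshold is
$$\varphi^*=\frac a\psi+\frac{2(1-a)}{\psi-1},$$
independently of $b$. If $\varphi<\varphi^*$, every sufficiently small step size sequence that obeys the growth bound and stays away from zero gives convergence and an $\mathcal O(1/N)$ ergodic rate. This holds for all smooth convex-concave problems with arbitrary proximal terms. If $\varphi>\varphi^*$, arbitrarily small periodic steps diverge on $\min_x\max_y xy$, and a backtracking linesearch can fail however strict its tolerance is. We also show that this linesearch admits some $\varphi>1$ on all locally smooth problems exactly when $a<\psi(3-\psi)/(\psi+1)$. Thus the weight on the latest iterate can be arbitrarily close to one with two primal combinations, but must stay below $2/3$ with one. For the golden ratio iteration on monotone variational inequalities, the threshold is $2/(\psi-1)$.

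**Keywords:** primal-dual algorithm; convex combination; linesearch; step size growth; sharp threshold

**MSC Classification:** 49M29, 65K10, 90C25, 90C47

## 1. Introduction

We study the saddle-point problem
$$\min_{x\in\mathbb R^q}\max_{y\in\mathbb R^p}\ \mathcal L(x,y)=g(x)+\Phi(x,y)-f^*(y),\tag{1}$$
in which $g$ and $f^*$ are proper closed convex functions and $\Phi$ is smooth, convex in $x$ and concave in $y$. Matrix games and Lagrangian formulations of convex programs are standard instances.

Liu, Liu and Li [1] solve (1) by the following iteration. Given $\psi>1$, $a,b\in[0,1)$, $z_0=x_0\in\operatorname{dom}g$ and $\bar z_0=y_0\in\operatorname{dom}f^*$, it computes, for $n\ge1$,
$$\begin{aligned}z_n&=\tfrac{\psi-1}{\psi}x_{n-1}+\tfrac1\psi z_{n-1},\qquad x_n^{md}=ax_{n-1}+(1-a)z_n,\\ x_n&=\operatorname{Prox}_{\tau_{n-1}g}\big(x_n^{md}-\tau_{n-1}\nabla_x\Phi(x_{n-1},y_{n-1})\big),\end{aligned}\tag{2}$$
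$$\begin{aligned}\bar z_n&=(1-b)y_{n-1}+b\bar z_{n-1},\qquad y_n^{md}=by_{n-1}+(1-b)\bar z_n,\\ y_n&=\operatorname{Prox}_{\tau_nf^*}\big(y_n^{md}+\tau_n\nabla_y\Phi(x_n,y_{n-1})\big).\end{aligned}\tag{3}$$
A fixed ratio $\beta$ between dual and primal steps is covered by rescaling $y$ by $\sqrt\beta$. The step sizes may decrease arbitrarily, but their growth is limited:
$$0<\delta_n:=\tau_n/\tau_{n-1}\le\varphi\qquad(n\ge1).\tag{4}$$
The factor $\varphi>1$ controls how quickly the step size recovers after backtracking.

### 1.1. Notation

We write $\operatorname{Prox}_{\tau g}(x)=\operatorname{argmin}_u\{g(u)+\|u-x\|^2/(2\tau)\}$, $t_+=\max\{t,0\}$ and $\mathcal D=\operatorname{dom}g\times\operatorname{dom}f^*$. We use the convention $0^0=1$.

The letters $c$ and $C$ denote positive constants depending only on $(\psi,a,b,\varphi)$. The letter $C_0$ denotes a finite constant that may also depend on the problem and the run, but not on the iteration count $N$. These constants may change from line to line.

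### 1.2. Related Work

The point $z_n$ comes from Malitsky's golden ratio algorithm for variational inequalities [2], whose adaptive version uses $\varphi=1/\psi+1/\psi^2$. Alacaoglu, Böhm and Malitsky [3] reached $\psi=2$ for constant steps and removed the upper bound on the adaptive steps.

For (1), Chang, Yang and Zhang [4] analyzed the case $a=b=0$ with a linesearch, under the condition $\varphi<2(1+\psi)/\psi^2$. Together with $\varphi>1$, this gives the range $\psi<1+\sqrt3$. The parameters $a$ and $b$ were added to this scheme in [1], where the parameter conditions force
$$\varphi<\min\Big\{\psi,\ \frac{2\psi(1+\psi)(1-a)}{a(1+\psi)+(1-a)\psi^3}\Big\}.\tag{5}$$

The closest later work is by Soe, Tam and Vetrivel [5]. For the golden ratio algorithm they prove that $1<\psi<3$ is the sharp range for constant steps, and they give an adaptive method on this range. Their conditions force $\varphi<2(1+\psi)/\psi^2$ when $\psi\le2$, and $\varphi<(\psi+1)/(2\psi-2)$ when $\psi\ge2$. Their counterexample uses constant steps and simultaneous updates, so it gives no upper limit on $\varphi$ for $\psi<3$ and does not apply to (2)–(3).

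In numerical integration, Skeel [6] showed that variable steps can destabilize the leapfrog method. Our divergence examples use a resonance of this kind.

### 1.3. Motivation and Contributions

The second combination in (2) was introduced to put more weight on the latest iterate. The weight of $x_{n-1}$ in $x_n^{md}$ is $1-(1-a)/\psi$, yet (5) keeps it below $0.8$. The bound (5) also decreases with $a$. This leads to the following question.

> For given $(\psi,a,b)$, how fast can the step size be allowed to grow? Must a large weight on the latest iterate be paid for by slow growth?

The answer is governed by
$$\varphi^*:=\frac a\psi+\frac{2(1-a)}{\psi-1}.\tag{6}$$
Our contributions are as follows.

1. **The exact threshold.** If $\varphi<\varphi^*$, small steps satisfying (4) and bounded away from zero give convergence for arbitrary $g$ and $f^*$ (Theorem 1). If $\varphi>\varphi^*$, no upper bound on the steps prevents divergence (Theorem 3(i)).

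2. **The same threshold for a linesearch.** For every $\varphi<\varphi^*$, a backtracking method converges on locally smooth problems with $g=0$. With a safeguard on the maximal step, it converges on globally smooth problems with any $g$ (Theorem 2). For $\varphi>\varphi^*$ it fails on some problem, whatever the tolerance (Theorem 3(ii)).

3. **The exact range of the combination parameters.** Without the safeguard, the linesearch admits some $\varphi>1$ on all locally smooth problems if and only if
$$a<\frac{\psi(3-\psi)}{\psi+1}\tag{7}$$
(Corollary 1).

4. **Variational inequalities.** The convergence results and the sharpness of $\varphi^*$ for small steps extend to monotone variational inequalities, where no linesearch is needed (Theorem 4).

When $a=0$, the condition $\varphi<\varphi^*$ says that the weight on $x_{n-1}$ is below $2/(\varphi+2)$. With two combinations this conflict disappears: for any $a<1$ the weight exceeds $a$, and $\varphi^*\to\infty$ as $\psi\downarrow1$. The table gives some rounded values.

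| $(\psi,a)$ | Weight on $x_{n-1}$ | Largest bound on $\varphi$ in [1, 4, 5] | $\varphi^*$ |
|---|---|---|---|
| $(1.2,\,0)$ | 0.17 | 3.06 | 10 |
| $(2,\,0)$ | 0.50 | 1.50 | 2 |
| $(2.5,\,0)$ | 0.60 | 1.17 | 1.33 |
| $(2,\,0.3)$ | 0.65 | 1.29 | 1.55 |
| $(1.1,\,0.9)$ | 0.91 | no admissible $\varphi$ | 2.82 |

The main difficulty is to show that a nonsmooth $g$ does not lower the threshold. A jump in its subgradient can increase the usual energy by as much as one step dissipates, however small the steps are. Lemma 7 shows that the total effect of these jumps is nevertheless small.

### 1.4. Organization

Section 2 states the assumptions and two facts about the averaging. Section 3 proves convergence below the threshold, and Section 4 proves failure above it. Section 5 treats variational inequalities. Section 6 concludes and lists the cases left open.

## 2. Assumptions and Preliminaries

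Let $\Omega$ be the set of saddle points of (1), that is, of pairs with $-\nabla_x\Phi(x^*,y^*)\in\partial g(x^*)$ and $\nabla_y\Phi(x^*,y^*)\in\partial f^*(y^*)$. The following assumptions are in force for (1) throughout.

**Assumption 1.** The set $\Omega$ is nonempty.

**Assumption 2.** The function $\Phi$ is continuously differentiable on an open set containing $\mathcal D$ and is convex-concave on $\mathcal D$. Its gradient is Lipschitz continuous on bounded subsets of $\mathcal D$.

Unlike [1], we require $\nabla_y\Phi$ to be locally Lipschitz in $x$ as well. We call the problem *$L$-smooth* if $\nabla\Phi$ is $L$-Lipschitz on all of $\mathcal D$. For a fixed $(x^*,y^*)\in\Omega$, the gap $J(x,y)=\mathcal L(x,y^*)-\mathcal L(x^*,y)$ is convex and nonnegative.

Set
$$s=\frac1\psi,\qquad \rho=as,\qquad m=a+\frac{1-a}{1-s},\qquad k=1-\frac1m,$$
so that $\varphi^*=\rho+2mk$. Define
$$d_n=x_n^{md}-x_n,\qquad u_n=z_n-x_n,\qquad w_n=\frac1m\Big(ax_n+\frac{1-a}{1-s}z_{n+1}\Big).$$
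The point $w_n$ is a convex combination of $x_0,\dots,x_n$.

The dual averaging has the same form, with $(s,a)$ replaced by $(b,b)$. We denote the corresponding dual objects by $\bar d_n,\bar u_n,\bar w_n$, and by $\bar\rho=b^2$, $\bar m=1+b$, $\bar k=b/(1+b)$. Both lemmas below apply to them as well.

**Lemma 1.** *We have $u_0=0$ and, for $n\ge1$,*
$$x_{n-1}-x_n=u_n-su_{n-1},\qquad u_n=\rho u_{n-1}+d_n,\qquad w_n=x_n+ku_n=w_{n-1}-\frac{d_n}m.\tag{8}$$

*Proof.* The first identity follows from $z_n-x_{n-1}=su_{n-1}$. Inserting it into $d_n=a(x_{n-1}-x_n)+(1-a)u_n$ gives the second. Next, $z_{n+1}=x_n+su_n$ and $m-1=(1-a)s/(1-s)$ give $w_n=x_n+ku_n$. Finally, $z_{n+1}-z_n=-(1-s)u_n$ gives $m(w_n-w_{n-1})=-d_n$. ∎

Let $g_n^{md}$ and $g_n^w$ be formed from the numbers $g(x_0),g(x_1),\dots$ by the same convex combinations that form $x_n^{md}$ and $w_n$ from $x_0,x_1,\dots$. By convexity, $g_n^w\ge g(w_n)$.

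**Lemma 2.** *Let $n\ge1$, $\xi_n\in\partial g(x_n)$ and $\ell_n(x)=g(x_n)+\langle\xi_n,x-x_n\rangle$. Then*
$$\begin{aligned}0&\le g_{n+1}^{md}-\ell_n(x_{n+1}^{md})\le s\big(g_n^{md}-\ell_n(x_n^{md})\big),\\ 0&\le g_n^w-\ell_n(w_n)\le s\big(g_{n-1}^w-\ell_n(w_{n-1})\big).\end{aligned}\tag{9}$$

*Proof.* Put $h_j=g(x_j)-\ell_n(x_j)\ge0$, and form the averages $h_j^z,h_j^{md},h_j^w$ from this sequence. Since $\ell_n$ is affine, the differences in (9) are $h_{n+1}^{md},h_n^{md},h_n^w,h_{n-1}^w$. As $h_n=0$, we have $h_{n+1}^z=sh_n^z$. Hence
$$h_{n+1}^{md}=(1-a)sh_n^z\le sh_n^{md},\qquad mh_n^w=\frac{1-a}{1-s}\,sh_n^z\le smh_{n-1}^w.\qquad∎$$

## 3. The Algorithm and Convergence Analysis

The proximal steps supply the subgradients
$$\xi_n=\frac{d_n}{\tau_{n-1}}-\nabla_x\Phi(x_{n-1},y_{n-1})\in\partial g(x_n),\qquad \bar\xi_n=\frac{\bar d_n}{\tau_n}+\nabla_y\Phi(x_n,y_{n-1})\in\partial f^*(y_n).$$
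As in [1, 4], let
$$\begin{aligned}\theta_n&=\nabla_x\Phi(x_n,y_n)-\nabla_x\Phi(x_{n-1},y_{n-1}),\\ \Phi_n^y&=\Phi(x_n,y_{n-1})+\langle\nabla_y\Phi(x_n,y_{n-1}),y_n-y_{n-1}\rangle-\Phi(x_n,y_n)\ge0.\end{aligned}$$
We also define
$$\eta_n=\tau_n(\xi_{n+1}-\xi_n),\qquad \kappa_n=d_{n+1}-\delta_nd_n=\eta_n+\tau_n\theta_n,$$
$$S_N=\sum_{n=1}^{N+1}\|d_n\|^2+\sum_{n=1}^N\|\bar d_n\|^2,$$
$$r_n=\|x_n-x_{n-1}\|^2+\|x_n-z_n\|^2+\|y_n-y_{n-1}\|^2+\|y_n-\bar z_n\|^2.$$
By (8), $u_n$ and $\bar u_n$ are convolutions of $d_n$ and $\bar d_n$ with summable geometric sequences. Therefore
$$\sum_{n=1}^Nr_n+\|x_{N+1}-x_N\|^2+\|u_{N+1}\|^2\le CS_N.\tag{10}$$

One coefficient in the linesearch test of [1] can become negative outside the parameter region considered there. We therefore use a test on the same two error terms, with a free tolerance $\varepsilon$.

> **Algorithm 1** (two convex combinations with linesearch).
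>
> **Initialization.** Choose $\psi>1$, $a,b\in[0,1)$, $\varphi>1$, $\varepsilon>0$, $\mu\in(0,1)$, $\chi\ge0$, $0<\tau_0\le\tau_{\max}$ and $(x_0,y_0)\in\mathcal D$. Set $z_0=x_0$, $\bar z_0=y_0$, $\Delta_0=0$ and $n=1$.
>
> **Step 1.** Compute $x_n$ by (2). If $n\ge2$, set
> $$\Delta_{n-1}=\max\Big\{\Delta_{n-2},\ \sum_{j=1}^{n-1}\|\eta_j\|^2-\varepsilon S_{n-1}\Big\}.$$
>
> **Step 2.** Set $\tau=\min\{\varphi\tau_{n-1},\ \tau_{\max}/(1+\chi\Delta_{n-1})\}$. Compute $y_n$ by (3) with $\tau_n=\tau\mu^i$, where $i\ge0$ is the smallest integer for which
> $$\tau_n^2\|\theta_n\|^2+\tau_n\Phi_n^y\le\varepsilon r_n.\tag{11}$$
>
> **Step 3.** Increase $n$ by one and return to Step 1.

The term $\chi\Delta_{n-1}$ is an optional safeguard that needs no extra gradient or proximal evaluation. It vanishes if $\chi=0$ or $g=0$, and the trial steps are then generated exactly as in [1].

The linesearch terminates. Indeed, $y^*=\operatorname{Prox}_{\tau f^*}(y^*+\tau\nabla_y\Phi(x^*,y^*))$ for every $\tau>0$, so by nonexpansiveness every trial point satisfies
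$$\|y_n-y^*\|\le\|y_n^{md}-y^*\|+\tau_{\max}\|\nabla_y\Phi(x_n,y_{n-1})-\nabla_y\Phi(x^*,y^*)\|.\tag{12}$$
Let $L$ be a Lipschitz constant of $\nabla\Phi$ on a bounded convex subset of $\mathcal D$ containing the points involved. The left side of (11) is at most $(\tau_n^2L^2+\tau_nL/2)r_n$. Thus
$$\tau_nL\le\min\{\varepsilon,1/2\}\quad\Longrightarrow\quad\text{(11) holds.}\tag{13}$$

### 3.1. Fundamental Properties

The lemmas in this subsection concern (2)–(3) with arbitrary positive step sizes. For $(x^*,y^*)\in\Omega$, define
$$E_n=\frac m2\|w_n-x^*\|^2+\frac{\bar m}2\|\bar w_{n-1}-y^*\|^2,$$
$$D_n=k\langle d_{n+1},u_n\rangle-\frac{\|d_{n+1}\|^2}{2m},\qquad \bar D_n=\bar k\langle\bar d_n,\bar u_n\rangle+\frac{\|\bar d_n\|^2}{2\bar m}.$$
The first lemma rewrites the basic inequality of [1, 2, 4] in terms of $E_n$.

**Lemma 3.** *For $n\ge1$,*
$$E_n-E_{n+1}=\langle d_{n+1},x_n-x^*\rangle+\langle\bar d_n,y_n-y^*\rangle+D_n+\bar D_n,\tag{14}$$
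$$\tau_nJ(x_n,y_n)+E_{n+1}\le E_n-D_n-\bar D_n+\langle\eta_n,x_{n+1}-x_n\rangle+\tau_n\Phi_n^y.\tag{15}$$

*Proof.* To obtain (14), expand the squares using $w_{n+1}=w_n-d_{n+1}/m$ and $\bar w_{n-1}=\bar w_n+\bar d_n/\bar m$. Then substitute $w_n=x_n+ku_n$ and $\bar w_n=y_n+\bar k\bar u_n$.

Convexity and concavity give
$$\begin{aligned}g(x_n)-g(x^*)&\le\langle\xi_n,x_n-x_{n+1}\rangle+\langle\xi_{n+1},x_{n+1}-x^*\rangle,\\ \Phi(x_n,y_n)-\Phi(x^*,y_n)&\le\langle\nabla_x\Phi(x_n,y_n),x_n-x^*\rangle,\\ \Phi(x_n,y^*)-\Phi(x_n,y_n)&\le\Phi_n^y-\langle\nabla_y\Phi(x_n,y_{n-1}),y_n-y^*\rangle,\\ f^*(y_n)-f^*(y^*)&\le\langle\bar\xi_n,y_n-y^*\rangle.\end{aligned}$$
Adding these and multiplying by $\tau_n$, we get
$$\tau_nJ(x_n,y_n)\le\langle d_{n+1},x_n-x^*\rangle+\langle\bar d_n,y_n-y^*\rangle+\langle\eta_n,x_{n+1}-x_n\rangle+\tau_n\Phi_n^y.$$
Now (15) follows from (14). ∎

Note that $D_n=\langle d_{n+1},\frac12(w_n+w_{n+1})-x_n\rangle$. So a primal step dissipates energy when $x_n$ lies beyond the midpoint of $w_n$ and $w_{n+1}$ in the direction of motion. The lead of $x_n$ is set by past steps, while the position of the midpoint is set by the current step. The next lemma compares the two.

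**Lemma 4.** *If (4) holds with $1<\varphi<\varphi^*$, then*
$$\sum_{n=1}^N(D_n+\bar D_n)\ge cS_N-C\|d_1\|^2-C\sum_{n=1}^N\|\kappa_n\|^2.$$

*Proof.* Since $\bar u_0=0$ and $\bar\rho<1$,
$$\sum_{n=1}^N\langle\bar d_n,\bar u_n\rangle=\sum_{n=1}^N\big(\|\bar u_n\|^2-\bar\rho\langle\bar u_{n-1},\bar u_n\rangle\big)\ge0.$$
Hence $\sum_{n=1}^N\bar D_n\ge\frac1{2\bar m}\sum_{n=1}^N\|\bar d_n\|^2$.

For the primal part, set $d_n=0$ and $\delta_n=1$ for $n\le0$, so that $\kappa_0=d_1$ and $\kappa_n=0$ for $n<0$. Put
$$X=\sum_{n=0}^N\|d_{n+1}\|^2,\qquad Y=\sum_{n=0}^N\|\kappa_n\|^2,\qquad I_j=\sum_{n=0}^N\langle d_{n+1},d_{n+1-j}\rangle.$$
We have $D_0\le0$, $2mk=\varphi^*-\rho$ and $u_n=\sum_{j\ge1}\rho^{j-1}d_{n+1-j}$. Therefore
$$2m\sum_{n=1}^ND_n\ge(\varphi^*-\rho)\sum_{j\ge1}\rho^{j-1}I_j-X.\tag{16}$$

Iterating $d_{n+1}=\delta_nd_n+\kappa_n$ gives $d_{n+1}=\lambda d_{n+1-j}+e$, where $0<\lambda\le\varphi^j$ and $\|e\|\le\varphi^j\sum_{i=0}^{j-1}\|\kappa_{n-i}\|$. Consequently
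$$\begin{aligned}\langle d_{n+1},d_{n+1-j}\rangle&=\lambda^{-1}\|d_{n+1}-e\|^2+\langle e,d_{n+1-j}\rangle\\&\ge\varphi^{-j}\|d_{n+1}\|^2-\|e\|\big(2\|d_{n+1}\|+\|d_{n+1-j}\|\big).\end{aligned}$$
By the Cauchy–Schwarz inequality, $I_j\ge\varphi^{-j}X-3j\varphi^j\sqrt{XY}$, and also $I_j\ge-X$.

Since $\sum_{j\ge1}\rho^{j-1}\varphi^{-j}=1/(\varphi-\rho)$ and $\varphi<\varphi^*$, there is an integer $H$ with
$$(\varphi^*-\rho)\Big(\sum_{j=1}^H\rho^{j-1}\varphi^{-j}-\frac{\rho^H}{1-\rho}\Big)>1.$$
Use the first bound on $I_j$ for $j\le H$ and the second for $j>H$. The right side of (16) is then at least $cX-C\sqrt{XY}$, and Young's inequality completes the proof. ∎

This reduces convergence to a bound on the subgradient jumps $\eta_n$.

**Lemma 5.** *Let $1<\varphi<\varphi^*$. There is $\gamma\in(0,1/2]$, depending only on $(\psi,a,b,\varphi)$, with the following property. Suppose that (4) holds, that (11) holds for all $n$ with some $\varepsilon\le\gamma$, and that*
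$$\sum_{n=1}^N\|\eta_n\|^2\le\gamma S_N+C_0\qquad\text{for all }N.\tag{17}$$
*Then the iterates are bounded and $\sum_n\tau_nJ(x_n,y_n)<\infty$. If also $\inf_n\tau_n>0$, then $(x_n,y_n)$ converges to a point of $\Omega$.*

*Proof.* Sum (15) and apply Lemma 4. Bound $\sum\langle\eta_n,x_{n+1}-x_n\rangle$ by Young's inequality and (10). This gives
$$\begin{aligned}E_{N+1}+\sum_{n=1}^N\tau_nJ(x_n,y_n)+cS_N&\le C_0+C\sum_{n=1}^N\big(\|\eta_n\|^2+\tau_n^2\|\theta_n\|^2+\tau_n\Phi_n^y\big)\\&\le C_0+C\gamma S_N.\end{aligned}$$
Choose $\gamma$ with $C\gamma\le c/2$. Then $E_N$, $S_N$ and $\sum_{n\le N}\tau_nJ(x_n,y_n)$ are bounded. By (10), $r_n\to0$, so the iterates are bounded by (8).

The last four terms of (15) are now absolutely summable, and they do not depend on $(x^*,y^*)$. Hence $E_n$ converges for every choice of $(x^*,y^*)\in\Omega$.

Suppose that $\inf_n\tau_n>0$. Then $\xi_n+\nabla_x\Phi(x_n,y_n)\to0$ and $\bar\xi_n-\nabla_y\Phi(x_n,y_n)\to0$. Choose a convergent subsequence of the bounded sequence $(x_n,y_n,\xi_n,\bar\xi_n)$. The graphs of $\partial g$ and $\partial f^*$ are closed, so the limit of $(x_n,y_n)$ lies in $\mathcal D$. By continuity of $\nabla\Phi$, it lies in $\Omega$.

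With this limit as $(x^*,y^*)$, the energy $E_n$ tends to zero along the subsequence, and hence along the whole sequence. Since $u_n,\bar u_n\to0$, the iterates converge. ∎

We establish (17) in two situations. The first is slow growth, with no global smoothness.

**Lemma 6.** *Suppose that (4) holds with $1<\varphi\le\psi$ and that (11) holds for all $n$ with $\varepsilon\le1$. Then*
$$\sum_{n=1}^N\|\eta_n\|^2\le\big(2(\varphi^2-1)+C\sqrt\varepsilon\big)S_N+C_0,$$
*where $C$ does not depend on $\varphi$.*

*Proof.* Let $B_n=g_n^{md}-\ell_n(x_n^{md})\ge0$. Using $g(x_{n+1})\ge\ell_n(x_{n+1})$ and then (9),
$$\begin{aligned}B_{n+1}&=g_{n+1}^{md}-g(x_{n+1})-\langle\xi_{n+1},d_{n+1}\rangle\\&\le g_{n+1}^{md}-\ell_n(x_{n+1}^{md})-\langle\xi_{n+1}-\xi_n,d_{n+1}\rangle\\&\le sB_n-\langle\xi_{n+1}-\xi_n,d_{n+1}\rangle.\end{aligned}$$
Multiply by $\tau_n$ and use $s\tau_n\le\tau_{n-1}$. Summation gives $\sum_{n=1}^N\langle\eta_n,d_{n+1}\rangle\le\tau_0B_1$. Next,
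$$\|\kappa_n\|^2=2\langle\eta_n+\tau_n\theta_n,d_{n+1}\rangle+\delta_n^2\|d_n\|^2-\|d_{n+1}\|^2.$$
By (10) and (11), $\sum_{n\le N}\tau_n^2\|\theta_n\|^2\le C\varepsilon S_N$. Hence
$$\sum_{n=1}^N\|\kappa_n\|^2\le2\tau_0B_1+\|d_1\|^2+(\varphi^2-1+C\sqrt\varepsilon)S_N.$$
Finally, $\|\eta_n\|^2\le2\|\kappa_n\|^2+2\tau_n^2\|\theta_n\|^2$. ∎

The second situation is small steps, with an arbitrary growth factor. The guiding fact is that speed does not increase along the flow of a monotone operator [7], so each jump should use up speed that is hard to regain. We measure speed by a version of Fukushima's regularized gap function [8]. Its scale follows the step size upward immediately, but decreases by at most $\tau_n$ per iteration.

**Lemma 7.** *Let the problem be $L$-smooth and let (4) hold with any $\varphi>1$. Put $\hat s=\max\{s,b\}$ and $K=2/(1-\hat s)$. Suppose that $\tau_n\le\bar\tau$ for all $n\ge n_0\ge1$, where $L\bar\tau\le\frac1{4(K+1)^2}$. Then*
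$$\sum_{n=1}^N\|\eta_n\|^2\le CL^2\bar\tau^2S_N+C_0\qquad\text{for all }N.$$

*Proof.* **Step 1: product space.** Equip $\mathbb R^q\times\mathbb R^p$ with the inner product $m\langle x,x'\rangle+\bar m\langle y,y'\rangle$. In this proof, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ refer to it. The operator
$$F=(\nabla_x\Phi/m,\,-\nabla_y\Phi/\bar m)$$
is monotone on $\mathcal D$, and it is $L$-Lipschitz because $m,\bar m\ge1$. Put
$$G(x,y)=g(x)+f^*(y),\qquad W_n=(w_n,\bar w_{n-1}),\qquad F_n=F(W_n),$$
$$G_n=g_n^w+(f^*)_{n-1}^w\ge G(W_n),\qquad \Xi_n=(\xi_{n+1}/m,\ \bar\xi_n/\bar m),$$
$$\Gamma_n=\frac{W_n-W_{n+1}}{\tau_n}=\frac{(d_{n+1}/m,\ \bar d_n/\bar m)}{\tau_n},\qquad \omega_n=\Xi_n+F_{n+1}-\Gamma_n.$$
The vector $\omega_n$ is the difference between $F(w_{n+1},\bar w_n)$ and $(\nabla_x\Phi(x_n,y_n)/m,\,-\nabla_y\Phi(x_n,y_{n-1})/\bar m)$. So (8) and (10) give
$$\sum_{n=1}^N|\omega_n|^2\le CL^2S_N,\qquad \sum_{n=1}^N\tau_n^2|\Gamma_n|^2\le S_N.\tag{18}$$

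The affine function $\mathcal A_n(x,y)=\ell_{n+1}(x)+f^*(y_n)+\bar\xi_n^\top(y-y_n)$ minorizes $G$ and has gradient $\Xi_n$. Let $\epsilon_n=G_{n+1}-\mathcal A_n(W_{n+1})$. Lemma 2, applied to both blocks, gives $0\le\epsilon_n\le\hat s(G_n-\mathcal A_n(W_n))$. Since $1/\hat s-1\ge2/K$, we obtain
$$G_n\ge G_{n+1}+\tau_n\langle\Xi_n,\Gamma_n\rangle+\frac{2\epsilon_n}K.\tag{19}$$
Moreover, $G\ge\mathcal A_n$ gives
$$G_{n+1}-G(v)\le\epsilon_n+\langle\Xi_n,W_{n+1}-v\rangle\qquad\text{for all }v.\tag{20}$$

**Step 2: the potential.** Set $\lambda_{n_0}=K\bar\tau$ and $\lambda_{n+1}=\max\{\lambda_n-\tau_n,\,K\tau_n\}$. Then $\lambda_n\le K\bar\tau$, and so $L\lambda_n\le1/4$. Define
$$Q_n(\lambda,e)=\frac{G_n-G(W_n-\lambda e)}\lambda+\langle F_n,e\rangle-\frac12|e|^2,\qquad V_n=\max_eQ_n(\lambda_n,e),$$
and let $e_n$ be the maximizer. The function $Q_n$ is $1$-strongly concave in $e$. It is nonincreasing in $\lambda$, because $G$ is convex and $G_n\ge G(W_n)$. Since $Q_n(\lambda_n,0)\ge0$, we have $V_n\ge\frac12|e_n|^2$.

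**Step 3: one iteration.** Fix $n\ge n_0$. Abbreviate $\lambda=\lambda_{n+1}$ and $e=e_{n+1}$, and drop the index $n$ from $\tau,\Gamma,\Xi,\omega,\epsilon$. Put
$$\alpha=\alpha_n=\frac\tau{\lambda+\tau}\le\frac12,\qquad \tilde e_n=e+\alpha(\Gamma-e),\qquad \zeta=|\Gamma-e|.$$
Then $v:=W_{n+1}-\lambda e=W_n-(\lambda+\tau)\tilde e_n$. Let $X=(G_{n+1}-G(v))/\lambda$. By (20), $X\le\epsilon/\lambda+\langle\Xi,e\rangle$. Together with (19) and $\lambda\ge K\tau$, this yields
$$\frac{G_n-G(v)}{\lambda+\tau}\ge(1-\alpha)X+\alpha\langle\Xi,\Gamma\rangle+\frac{2\alpha\epsilon}\lambda\ge X+\alpha\langle\Xi,\Gamma-e\rangle+\frac{\alpha\epsilon}\lambda.$$
Monotonicity gives $\langle F_n-F_{n+1},\Gamma\rangle\ge0$. Since $\tau|\tilde e_n-\Gamma|=\alpha\lambda\zeta$, it follows that
$$\langle F_n,\tilde e_n\rangle\ge\langle F_{n+1},e\rangle+\alpha\langle F_{n+1},\Gamma-e\rangle-\alpha L\lambda|\Gamma|\zeta.$$
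Also $\frac12|\tilde e_n|^2=\frac12|e|^2+\alpha\langle e,\Gamma-e\rangle+\frac12\alpha^2\zeta^2$.

Combine these three relations, using $\Xi+F_{n+1}=\Gamma+\omega$ and then $L\lambda|\Gamma|\le L\lambda|e|+\zeta/4$:
$$\begin{aligned}Q_n(\lambda+\tau,\tilde e_n)-V_{n+1}&\ge\alpha\Big(\tfrac34\zeta^2-(|\omega|+L\lambda|\Gamma|)\zeta+\epsilon/\lambda\Big)\\&\ge\alpha\Big(\tfrac14\zeta^2-2|\omega|^2-2L^2\lambda^2|e|^2+\epsilon/\lambda\Big).\end{aligned}$$
Since $\lambda_n\le\lambda+\tau$, Step 2 gives $V_n\ge Q_n(\lambda+\tau,\tilde e_n)+\frac12|\tilde e_n-e_n|^2$. Define
$$R_n=\frac12|\tilde e_n-e_n|^2+\frac{\alpha_n}4|\Gamma_n-e_{n+1}|^2.$$
Using $\alpha\lambda\le\tau$ and $|e|^2\le2V_{n+1}$, we arrive at
$$V_n-V_{n+1}\ge R_n+\frac{\alpha\epsilon}\lambda-|\omega|^2-4L^2\lambda\tau V_{n+1}.\tag{21}$$

**Step 4: summation.** Let $\Lambda_n=1+4L^2\lambda_n^2\in[1,2]$. By (21),
$$\Lambda_nV_n-\Lambda_{n+1}V_{n+1}\ge R_n+\frac{\alpha\epsilon}\lambda-2|\omega|^2+4L^2(\lambda_n^2-\lambda^2-2\lambda\tau)V_{n+1}.$$
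If $\lambda=\lambda_n-\tau$, the last term is nonnegative.

Otherwise $\lambda=K\tau$ and $\alpha=1/(K+1)$, and the last term is at least $-4(K+1)^2L^2\tau^2V_{n+1}$. The hypothesis gives $4(K+1)^2L^2\tau^2\le\alpha$, and (20) gives
$$V_{n+1}\le\epsilon/\lambda+\langle\Gamma+\omega,e\rangle-\tfrac12|e|^2\le\epsilon/\lambda+|\Gamma|^2+|\omega|^2.$$

In both cases,
$$\Lambda_nV_n-\Lambda_{n+1}V_{n+1}\ge R_n-3|\omega_n|^2-4(K+1)^2L^2\tau_n^2|\Gamma_n|^2.$$
Summing and using (18), we get
$$\sum_{n=n_0}^NR_n\le2V_{n_0}+CL^2S_N.\tag{22}$$

**Step 5: the jumps.** Let $n>n_0$. Since $|\Gamma_n-\tilde e_n|\le|\Gamma_n-e_{n+1}|$,
$$|\Gamma_n-\Gamma_{n-1}|\le|\Gamma_n-e_{n+1}|+|\tilde e_n-e_n|+|\Gamma_{n-1}-e_n|.$$
We have $\alpha_n\ge\tau_n/((K+1)\bar\tau)$. With (4), this gives $\tau_n^2\le\varphi(K+1)\bar\tau^2\min\{\alpha_n,\alpha_{n-1}\}$. The primal block of $\tau_n(\Gamma_n-\Gamma_{n-1})$ is $\kappa_n/m$, so
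$$\|\kappa_n\|^2\le C\bar\tau^2(R_n+R_{n-1}).$$
Apply (22), and absorb the finitely many indices $n\le n_0$ into $C_0$. The claim follows from $\eta_n=\kappa_n-\tau_n\theta_n$, $\|\theta_n\|^2\le L^2r_n$ and (10). ∎

### 3.2. Global Convergence and Sublinear Convergence Rate

Let $t_N=\sum_{n=1}^N\tau_n$ and $(\hat x_N,\hat y_N)=t_N^{-1}\sum_{n=1}^N\tau_n(x_n,y_n)$.

**Theorem 1 (arbitrary small steps).** *Let $1<\varphi<\varphi^*$. There is $c_*>0$, depending only on $(\psi,a,b,\varphi)$, such that the following holds for every $L$-smooth problem. If the steps satisfy (4) and $\tau_nL\le c_*$, then the iterates of (2)–(3) are bounded and*
$$J(\hat x_N,\hat y_N)\le C_0/t_N.$$
*If also $\inf_n\tau_n>0$, then $(x_n,y_n)$ converges to a saddle point and $J(\hat x_N,\hat y_N)=\mathcal O(1/N)$.*

In particular, $c_*$ does not depend on $g$, on $f^*$, or on the ratio between the largest and smallest steps.

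*Proof.* Take $\gamma$ from Lemma 5. For small $c_*$, (13) gives (11) with $\varepsilon=\gamma$, and Lemma 7 gives (17). Apply Lemma 5 and Jensen's inequality. ∎

**Theorem 2 (linesearch).** *Let $\varphi^*>1$. There is $\varphi_1\in(1,\varphi^*)$, depending only on $(\psi,a,b)$, with the following property. Suppose that one of these conditions holds:*

1. *$g=0$ and $1<\varphi<\varphi^*$;*
2. *$\chi=0$ and $1<\varphi\le\varphi_1$;*
3. *$\chi>0$, $1<\varphi<\varphi^*$, and the problem is $L$-smooth for some possibly unknown $L$.*

*Then, for every $\varepsilon$ below a positive bound depending only on $(\psi,a,b,\varphi)$, the steps of Algorithm 1 are bounded away from zero, its iterates converge to a saddle point, and $J(\hat x_N,\hat y_N)=\mathcal O(1/N)$.*

*Proof.* We first verify (17). In case 1, $\eta_n=0$.

In case 2, put $\varphi_0=(1+\varphi^*)/2$ and take $\gamma$ from Lemma 5 for the factor $\varphi_0$. Choose $\varphi_1\in(1,\min\{\varphi_0,\psi\}]$ with $2(\varphi_1^2-1)\le\gamma/2$. The steps satisfy (4) with $\varphi_0$, and Lemma 6 gives (17) for small $\varepsilon$.

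In case 3, suppose that the nondecreasing sequence $\Delta_n$ is unbounded. Then $\tau_n\to0$, so Lemma 7 applies with $\bar\tau$ as small as we like. Taking $CL^2\bar\tau^2\le\varepsilon$ gives $\sum_{n\le N}\|\eta_n\|^2-\varepsilon S_N\le C_0$ for all $N$, a contradiction. Thus $\Delta_n$ is bounded, which implies (17) when $\varepsilon\le\gamma$.

In each case Lemma 5 shows that the iterates are bounded. By (12), all trial points are uniformly bounded, so (13) holds with a single constant $L'$ for the whole run. Therefore
$$\tau_n\ge\min\Big\{\tau_{n-1},\ \frac{\tau_{\max}}{1+\chi\Delta_{n-1}},\ \frac{\mu\min\{\varepsilon,1/2\}}{L'}\Big\}.$$
Since $\chi\Delta_n$ is bounded, $\inf_n\tau_n>0$. Lemma 5 and Jensen's inequality finish the proof. ∎

## 4. Failure of Convergence Above the Threshold

Throughout this section, $\varphi>\max\{1,\varphi^*\}$. We first construct a harmful periodic schedule. We then construct a problem on which the linesearch selects exactly that schedule.

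### 4.1. A Resonant Schedule

Each period has two parts. A long run of tiny steps rotates the state with almost no dissipation. A burst of geometrically growing steps then stretches it in one direction.

**Lemma 8.** *Let $\mu\in(0,1)$. For every sufficiently small $h_0>0$ there is a periodic sequence with*
$$\tau_0=1,\qquad \tau_n=\mu^{i_n}\min\{\varphi\tau_{n-1},1\},\quad i_n\in\{0,1,2,\dots\},\tag{23}$$
*for which (2)–(3), with $p=q=1$ and $g=f^*=0$, has the following properties.*

*(i) For $\Phi=h_0xy$, some orbit is unbounded.*

*(ii) For some $h\in(0,h_0)$ and $\Phi=hxy$, some orbit is bounded and satisfies $\inf_{n\ge1}(x_n^2+y_{n-1}^2)>0$.*

*Proof.* For $\Phi=hxy$ we have $d_{n+1}=h\tau_ny_n$ and $\bar d_n=-h\tau_nx_n$. Put
$$\zeta_n=(\sqrt m\,w_n,\ \sqrt{\bar m}\,\bar w_{n-1}),\qquad U_n=(u_n,\bar u_{n-1}),\qquad Z_n=(\zeta_n,U_n).$$
By (8), $Z_{n+1}=A(h\tau_n)Z_n$, where $A$ is a matrix polynomial with $A(0)=\operatorname{diag}(1,1,\rho,\bar\rho)$. In particular $\|A(t)\|\le e^{Ct}$ for $t\in[0,1]$.

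Write $\operatorname{Rot}(\vartheta)$ for the rotation by $\vartheta$, and let $\nu=(m\bar m)^{-1/2}$. With $t=h\tau_n$, (8) gives
$$\begin{aligned}\zeta_{n+1}&=\operatorname{Rot}(\nu t)\zeta_n+O(t\|U_n\|+t^2\|Z_n\|),\\ U_{n+1}&=\operatorname{diag}(\rho,\bar\rho)U_n+O(t\|Z_n\|).\end{aligned}\tag{24}$$
For $(x^*,y^*)=0$, the two inner products in (14) cancel. Hence
$$\|\zeta_{n+1}\|^2-\|\zeta_n\|^2=-2(D_n+\bar D_n).\tag{25}$$

**Step 1: the burst.** Consider $A(h)A(h\varphi^{-1})\cdots A(h\varphi^{-H})$. The product of its last $H-j$ factors is $A(0)^{H-j}+O(\varphi^{-j})$. So, as $H\to\infty$, the whole product converges uniformly in $h\in[0,1]$ to a matrix $P(h)$ whose last two columns vanish. Let $P_{11}(h)=I+O(h)$ be its upper left $2\times2$ block.

Start from a state $(\zeta,0)$ with $\zeta=(\zeta',\zeta'')$ and $\|\zeta\|=1$, and apply the steps $\tau_n=\varphi^{n-H}$, $n=0,\dots,H$. Their sum is bounded, so $Z_n=(\zeta,0)+O(h)$ uniformly in $n$ and $H$. Therefore
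$$d_{n+1}=h\tau_n\Big(\frac{\zeta''}{\sqrt{\bar m}}+O(h)\Big),\qquad u_n=h\tau_n\frac{1-(\rho/\varphi)^n}{\varphi-\rho}\Big(\frac{\zeta''}{\sqrt{\bar m}}+O(h)\Big),$$
$$\bar d_n=-h\tau_n\Big(\frac{\zeta'}{\sqrt m}+O(h)\Big),\qquad \bar u_n=-h\tau_n\frac{1-(\bar\rho/\varphi)^{n+1}}{1-\bar\rho/\varphi}\Big(\frac{\zeta'}{\sqrt m}+O(h)\Big).$$
Insert these into (25), sum over $n$, and let $H\to\infty$:
$$\|P_{11}(h)\zeta\|^2-1=\frac{h^2\nu^2}{1-\varphi^{-2}}\Big[\frac{\varphi-\varphi^*}{\varphi-\rho}(\zeta'')^2-\Big(1+\frac{2b\varphi}{\varphi-b^2}\Big)(\zeta')^2\Big]+O(h^3).$$
Because $\varphi>\varphi^*$, the bracket takes both signs.

Fix $h_0$ so small that $P_{11}(h_0)$ has singular values $\sigma_1>1>\sigma_2$ and that $\|P_{11}(h)-I\|<1/2$ for $h\le h_0$. By the polar decomposition, there is $\vartheta\in(\pi,3\pi]$ such that $P_{11}(h_0)\operatorname{Rot}(\vartheta)$ is symmetric with eigenvalues $\sigma_1,\sigma_2$. Put $\Theta=\vartheta/(\nu h_0)$ and $h_1=\pi h_0/\vartheta<h_0$.

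**Step 2: the schedule.** Let $0<\sigma<\min\{1/\varphi,\varphi-1\}$. For $n=1,\dots,T_1$, let $\tau_n$ be the largest number of the form $\varphi^{n-1}\mu^i$, $i\in\mathbb Z$, that does not exceed $\sigma$. Thus $\mu\sigma<\tau_n\le\sigma$. Here $T_1$ is the first index with $\tau_1+\dots+\tau_{T_1}\ge\Theta$.

There are arbitrarily large $T$ for which some number $c_T=\varphi^{T-1}\mu^i$ lies in $[1,1+\sigma]$. If $\log\varphi/\log\mu$ is rational, we can take $c_T=1$. Otherwise this follows from the density of its multiples modulo one. Choose such a $T$ with $T-T_1\ge1/\sigma$ and $c_T\varphi^{T_1+1-T}\le\tau_{T_1}$. Set
$$\tau_n=c_T\varphi^{n-T}\quad(T_1<n<T),\qquad \tau_T=\tau_0=1,$$
and extend periodically.

This sequence satisfies (23). For $n=1$ this is clear. For $1<n<T$, we have $\varphi\tau_{n-1}\le1$, and $\tau_n/(\varphi\tau_{n-1})$ is an integer power of $\mu$ smaller than $1/\mu$. For $n=T$, we have $\varphi\tau_{T-1}=c_T\ge1$.

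**Step 3: the period map.** Let $\mathcal M_\sigma(h)=A(h\tau_T)\cdots A(h\tau_1)$. If $\|Z_1\|=1$, then during the first $T_1$ steps $Z_n=O(1)$ and $U_n=O(\max\{\rho,\bar\rho\}^{n-1}+\sigma)$, with constants that may depend on $\Theta$. The errors in the first line of (24) therefore add up to $O(\sigma)$.

As $\sigma\to0$, the product over these steps tends to $\operatorname{diag}(\operatorname{Rot}(\nu h\Theta),0)$, and the product over the remaining steps tends to $P(h)$. Thus, uniformly on $[h_1,h_0]$,
$$\mathcal M_\sigma(h)\to\mathcal M(h)=\begin{pmatrix}P_{11}(h)\operatorname{Rot}(\nu h\Theta)&0\\ *&0\end{pmatrix}.$$
The limit has kernel $\{0\}\times\mathbb R^2$ and two eigenvalues of modulus greater than $1/2$.

The states $Z_1$ produced by initial points $(x_0,y_0)$ are
$$\zeta_1=\big(\sqrt m(x_0-hy_0/m),\ \sqrt{\bar m}\,y_0\big),\qquad U_1=(hy_0,0).$$
They form a plane complementary to that kernel. By continuity of spectral projections, for small $\sigma$ and all $h\in[h_1,h_0]$, this plane is also complementary to the spectral subspace of $\mathcal M_\sigma(h)$ for its two eigenvalues of modulus less than $1/4$. So every $Z\in\mathbb R^4$ has an initial point with
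$$Z_{1+jT}-\mathcal M_\sigma(h)^jZ\to0\qquad(j\to\infty).\tag{26}$$

**Step 4: conclusion.** We have
$$\det(I-\mathcal M(h_0))=(1-\sigma_1)(1-\sigma_2)<0,\qquad \det(I-\mathcal M(h_1))=\det(I+P_{11}(h_1))>0.$$
For small $\sigma$, the same signs hold for $\mathcal M_\sigma$. The first sign shows that $\mathcal M_\sigma(h_0)$ has a real eigenvalue greater than $1$. Applying (26) to its eigenvector proves (i).

By the intermediate value theorem, $\mathcal M_\sigma(h)$ has the eigenvalue $1$ for some $h\in(h_1,h_0)$. By (26), some orbit satisfies $Z_{1+jT}\to Z\ne0$. Along this orbit, $\|Z_n\|$ is bounded above and away from zero.

For small $h_0$, the inequality $\|U_n\|\le\frac12\|(w_n,\bar w_{n-1})\|$ holds at $n=1$ and is preserved by (24). Then (8) gives
$$\|(x_n,y_{n-1})\|\ge\tfrac12\|(w_n,\bar w_{n-1})\|\ge c\|Z_n\|,$$
which proves (ii). ∎

### 4.2. Sharpness of the Threshold

**Theorem 3.** *Let $\psi>1$, $a,b\in[0,1)$ and $\varphi>\max\{1,\varphi^*\}$.*

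*(i) For every $\bar\tau>0$, there are a periodic step size sequence in $(0,\bar\tau]$ satisfying (4) and an initial point for which (2)–(3) is unbounded on $\min_{x\in\mathbb R}\max_{y\in\mathbb R}xy$.*

*(ii) For all $\varepsilon>0$, $\mu\in(0,1)$, $\chi\ge0$ and $\tau_{\max}>0$, there are a globally smooth problem with $g=0$ satisfying Assumptions 1–2 and an initial point for which Algorithm 1, with $\tau_0=\tau_{\max}$, does not converge.*

*Proof.* For (i), use the steps $h_0\tau_n$ from Lemma 8(i), with $h_0\le\bar\tau$.

For (ii), we may rescale $\mathcal L$ so that $\tau_{\max}=1$. Take the schedule, the number $h$ and the orbit $(x_n,y_n)$ from Lemma 8(ii), with $h_0^2\le\varepsilon/2$. We add a decoupled dual block that makes the linesearch follow this schedule.

**The problem.** Let $\underline\tau=\min_n\tau_n$, and fix $1<\lambda<\min\{2,1/\mu\}$. Replace the period $T$ by a multiple, so that $T\ge3$ and $2b^{T-1}\le\lambda-1$. Index the coordinates and the unit vectors $\mathbf e_j$ of $\mathbb R^T$ modulo $T$.

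Let $\mathbf c_j\in\mathbb R^T$ have coordinate $j$ equal to $1/\tau_j$, coordinate $j-1$ equal to $-3/\underline\tau$, and all other coordinates equal to $-2/\underline\tau$. In the concave function $v\mapsto\min_i\langle\mathbf c_i,v\rangle$, only the index $j$ is active near the segment $\{t\mathbf e_{j-1}:1\le t\le2\}$. Convolving with a smooth probability density of sufficiently small support gives a concave Lipschitz function $\Psi$, with Lipschitz gradient, such that
$$\nabla\Psi(t\mathbf e_{j-1})=\mathbf c_j\qquad(1\le t\le2).$$

Take $(y,v)\in\mathbb R\times\mathbb R^T$ as the dual variable. Let $g=0$, let $f^*$ be the indicator function of $\mathbb R\times\mathbb R_+^T$, and let
$$\Phi(x,(y,v))=hxy+\Psi(v)-M\sum_j(v^{(j)}-\lambda)_+^2,$$
with $M>0$ to be chosen. This problem is globally smooth. It has a saddle point, since the terms in $v$ attain their maximum on $\mathbb R_+^T$. Start from $v_0=\mathbf e_0$.

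**The iterates.** We show by induction that the accepted step is $\tau_n$ and that $v_n\in[1,\lambda]\,\mathbf e_n$. Assume this up to $n-1$. Since $g=0$, the safeguard is inactive. By (23), the trial steps are $\mu^{-i_n}\tau_n,\dots,\mu^{-1}\tau_n,\tau_n$, in this order.

All coordinates of $v_n^{md}$ lie in $[0,2]$. Its coordinate $n$, which we call $\omega$, comes only from $v_{n-T},v_{n-2T},\dots$. Their total weight is at most $b^{T-1}$, so $0\le\omega\le\lambda-1$. The penalty has zero gradient at $v_{n-1}$. A trial step $\tau\in[\tau_n,1]$ therefore produces
$$(v_n^{md}+\tau\mathbf c_n)_+=(\omega+\tau/\tau_n)\,\mathbf e_n.\tag{27}$$

*The step $\tau_n$ passes the test.* For $\tau=\tau_n$, the coefficient in (27) lies in $[1,\lambda]$, so the penalty vanishes. Hence $\Phi_n^y\le C_1$ for a constant $C_1$ depending only on $\Psi$. Since $\theta_n=h(y_n-y_{n-1})$, the left side of (11) is at most $\frac\varepsilon2r_n+C_1$. The scalar blocks alone give
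$$r_n\ge|x_n^{md}-x_n|^2+|y_n^{md}-y_n|^2\ge h^2\underline\tau^2(y_{n-1}^2+x_n^2).$$
By Lemma 8(ii), we can scale $(x_0,y_0)$ once, independently of $n$ and $M$, so that the last expression is always at least $2C_1/\varepsilon$. Then (11) holds.

*Larger trial steps fail the test.* With this scaling fixed, $r_n$ is at most a constant $C_2$ at all trial points under consideration, and $C_2$ does not depend on $n$ or $M$. For $\tau\ge\tau_n/\mu$, the coefficient in (27) is at least $1/\mu$, so
$$\tau\Phi_n^y\ge\underline\tau M(1/\mu-\lambda)^2.$$
Choose $M$ so that this exceeds $\varepsilon C_2$.

This completes the induction. The accepted values of $r_n$ stay away from zero, whereas convergence of the iterates would force $r_n\to0$. ∎

**Corollary 1 (exact parameter range).** *Let $\psi>1$ and $a,b\in[0,1)$. There exist $\varphi>1$ and $\varepsilon>0$ for which Algorithm 1 with $\chi=0$ converges on every problem satisfying Assumptions 1–2, from every initialization, if and only if $a<\psi(3-\psi)/(\psi+1)$.*

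*Proof.* By (6), the condition is equivalent to $\varphi^*>1$. Apply case 2 of Theorem 2 and Theorem 3(ii). ∎

**Remark 1.** The logistic regression experiments in [1] use $(\psi,\varphi)=(2.7,4/3)$ and $(2.55,3/2)$. Both pairs have $\varphi>\varphi^*$ for every $a\in[0,1)$. Theorem 3 says nothing about those minimization problems, but it shows that these settings cannot be carried over to general saddle-point problems.

## 5. A Linesearch-Free Method for Variational Inequalities

Consider the problem $0\in F(x)+\partial g(x)$. Assume that it has a solution $x^*$, and that $F$ is monotone on $\operatorname{dom}g$ and Lipschitz on its bounded subsets. The gap is $J(x)=\langle F(x^*),x-x^*\rangle+g(x)-g(x^*)$. Iteration (2) becomes
$$x_n=\operatorname{Prox}_{\tau_{n-1}g}\big(x_n^{md}-\tau_{n-1}F(x_{n-1})\big).\tag{28}$$
For $a=0$ this is the golden ratio iteration [2]. For $F=\nabla h$ it is the proximal gradient iteration of [1, Section 5].

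Now $\theta_n=F(x_n)-F(x_{n-1})$ does not depend on $\tau_n$, so the linesearch can be replaced by an explicit rule of the form used in [5]:
$$\tau_n=\min\Big\{\varphi\tau_{n-1},\ \frac{\sqrt\varepsilon\,\|x_n-x_{n-1}\|}{\|F(x_n)-F(x_{n-1})\|},\ \frac{\tau_{\max}}{1+\chi\Delta_{n-1}}\Big\}.\tag{29}$$
The middle entry is omitted when its denominator is zero. The dual terms are deleted from $S_N$, and "$L$-smooth" now means that $F$ is $L$-Lipschitz.

**Theorem 4.** *Theorem 1 holds for (28), and Theorem 2 holds for (28)–(29). If $\varphi>\max\{1,\varphi^*\}$, then for $g=0$ and $F=\operatorname{Rot}(\pi/2)$ there are arbitrarily small periodic steps satisfying (4) for which every orbit with $x_0\ne0$ is unbounded.*

*Proof.* Delete the dual terms throughout Section 3. In Lemma 3, replace the convexity inequality for $\Phi(\cdot,y_n)$ by
$$\langle F(x^*),x_n-x^*\rangle\le\langle F(x_n),x_n-x^*\rangle.$$
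The other lemmas use the coupling only through monotonicity and Lipschitz continuity, so their proofs are unchanged. Rule (29) implies (11). It also gives a positive lower bound on the steps once the iterates and $\chi\Delta_n$ are bounded. This proves the first statement.

For the second, use the steps $h\tau_n$, where $\tau_n=\varphi^{n+1-T}$ for $0\le n<T$, extended periodically. Then $d_{n+1}=h\tau_nFx_n$ is orthogonal to $x_n$, and (14) gives
$$m(\|w_{n+1}\|^2-\|w_n\|^2)=-2D_n.$$
For small $h$, induction using (8) shows that $\|u_n\|\le\frac{2h}{1-\rho}\|w_n\|$ for all $n$.

Consider any period. Number its steps from $0$, and normalize its initial value $w$ to have norm $1$. Uniformly in $T$,
$$d_{n+1}=h\tau_n(Fw+O(h)),\qquad u_n=\frac{h\tau_n}{\varphi-\rho}(Fw+O(h))+O(h\rho^n).$$
Summing over the period gives
$$m^2(\|w_T\|^2-1)=h^2\Big[\frac{\varphi-\varphi^*}{\varphi-\rho}\sum_{n<T}\tau_n^2+O(h)+O\Big(\sum_{n<T}\tau_n\rho^n\Big)\Big].$$
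Here $\sum_{n<T}\tau_n^2\ge1$, and $\sum_{n<T}\tau_n\rho^n\le T\max\{\rho,1/\varphi\}^{T-1}\to0$ as $T\to\infty$. For large $T$ and all small $h$, the bracket is bounded below by a positive constant. Hence $\|w_{jT}\|$ grows geometrically in $j$. Since $w_n$ is a convex combination of iterates, the iterates are unbounded. ∎

**Remark 2.** For $a=0$, the threshold can be written as
$$\varphi^*=2\big(\psi^{-1}+\psi^{-2}+\psi^{-3}+\cdots\big).$$
The bound $2(1+\psi)/\psi^2$ of [4] consists of the first two terms of this series.

## 6. Conclusion

The number $\varphi^*=a/\psi+2(1-a)/(\psi-1)$ separates the growth factors that are safe for small steps from those that no step size bound or linesearch tolerance can make safe. It is determined by the scalar problem $xy$. Nonlinear coupling and nonsmooth proximal terms do not lower it, and the dual combination does not raise it. The second primal combination allows fast step size growth together with a weight near one on the latest iterate.

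Three points remain open. First, we do not decide the boundary case $\varphi=\varphi^*>1$. Second, for a general $g$ and the linesearch without safeguard, we determine the exact range of $(\psi,a,b)$ but prove convergence only for $\varphi\le\varphi_1$. In that setting the earlier growth bounds may exceed $\varphi_1$ where they apply, and we do not know whether the whole interval $(1,\varphi^*)$ is admissible. Third, our step size constants and tolerances are not optimized, and we make no claim about practical speed near the threshold.
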